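# The Complexity of Enforcing Minimum-Cost Multicast: Fast Local Tariffs and Two-Receiver Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li and Williamson showed that shadow prices make a minimum-cost coded multicast stable against selfish information flows. We ask how quickly such prices can be reached. For directed networks with $m$ edges, $k$ receivers, linear costs and optional capacities, we give a tariff rule that each edge runs on its own loads, given four global parameters. Each receiver's demand is divided into $O(\varepsilon^{-1}\log^3(km/\varepsilon))$ slices. The slices move in turn, each taking a cheapest feasible routing at the prices it faces. Coded together, they cost at most $1+\varepsilon$ times the minimum, and their payments cover the edge costs up to a total shortfall of $\varepsilon$ times the minimum. For polynomially bounded integer data and $\varepsilon\ge1/\mathrm{poly}(m)$, this yields a deterministic algorithm with $km^{1+o(1)}/\varepsilon$ arithmetic steps. We then show that min-cost multicast is as hard as general linear programming, even with two receivers, unit costs and no capacities. The reduction, from linear feasibility over the simplex, loses only a factor proportional to the bit length of the coefficients, both in size and in accuracy.

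**Index Terms**—Multicast, network coding, selfish routing, cost sharing, graph algorithms.

## 1 Introduction

With network coding, a multicast consists of one network flow per receiver, and an edge needs to carry only the largest of the flows that cross it [2]. Min-cost multicast is therefore a linear program. Li and Williamson [1] gave its dual an economic role. If edge costs are divided according to optimal shadow prices, then no flow wishes to leave the optimal routing, and the charges pay exactly for the network.

To use this result, a network must first find the prices. The algorithms in [1] and [3] do so by subgradient iterations, and [1] gives no bound on their number. The hope behind these algorithms is that coded multicast behaves like ordinary min-cost flow, so that a few rounds of local price adjustment can replace a general linear programming solver. Min-cost flow can now be solved exactly in almost-linear time [5], [6]. We show that the hope is justified for approximate enforcement, and that the exact problem contains all of linear programming.

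Our first result is a rule by which edges set prices without knowing the topology or an optimal solution (Theorem 1). Demand is admitted in $R$ rounds, with one slice per receiver in each round. A slice takes prices as given and routes itself at least cost within its share of the capacities. It is charged once and never rerouted. The resulting multicast is within a factor $1+O(\log^3(kmR)/R)$ of optimal. No unit price exceeds the edge cost, every edge nearly recovers its cost, and no group of receivers pays much more than it would pay alone. The number of rounds does not depend on the magnitudes of the costs or capacities, or on the lengths of the paths.

For polynomially bounded integer data and $\varepsilon\ge1/\mathrm{poly}(m)$, the rule can be simulated in $km^{1+o(1)}/\varepsilon$ steps (Theorem 4). For fixed $\varepsilon$, this is almost linear in the size of the multicast LP.

Our second result limits further progress. Any homogeneous linear system over the simplex with $N$ nonzero $B$-bit coefficients can be encoded as a two-receiver multicast on $O(NB)$ uncapacitated unit-cost edges (Theorem 2). If the system is solvable, a $(1+\varepsilon)$-approximate multicast solves it with normalized residual $O(B\varepsilon)$. An improved dependence on $\varepsilon$ for multicast would thus carry over to all such systems. By contrast, the cheapest multicast *tree* for two receivers takes three shortest path computations.

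Separately, the factor $km$ cannot be reduced polynomially in capacitated networks unless the orthogonal vectors conjecture fails (Theorem 5). We do not claim a lower bound on the product $km/\varepsilon$.

Section 2 reviews related work and Section 3 gives the model. Section 4 analyzes the tariffs, and Section 5 treats two-receiver networks. Section 6 extends the tariffs to other problems, Section 7 derives the algorithm, and Section 8 concludes.

## 2 Previous Research

Lun et al. [3] developed decentralized subgradient and primal-dual methods for min-cost coded multicast. Bhadra et al. [4] studied the equilibria of selfish flows under smoothed cost shares. Li and Williamson [1] obtained exact enforcement from an optimal dual solution, with returnable taxes in capacitated networks. Our notion of enforcement is an approximate version of theirs. We know of no earlier local pricing rule that takes selfish multicast flows to near-minimum cost in polylogarithmically many rounds in every directed network.

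The dual multicast LP has the block structure of multicommodity flow. For that problem, Radzik [7] and Grigoriadis and Khachiyan [8] used $\tilde O(k/\varepsilon^2)$ single-commodity computations. Sherman [9] obtained a $1/\varepsilon$ dependence in undirected graphs through area convexity. The closest algorithmic work is by Chen, Graur and Sidford [10], who solve directed multicommodity flow, and a general class of block problems, with $km^{o(1)}/\varepsilon$ block optimizations. Their method is centrally coordinated. It does not address multicast, although it could presumably be adapted to the dual LP. They ask whether $\tilde O(k/\varepsilon)$ single-commodity optimizations suffice, and Section 6.2 gives this bound for maximum multicommodity flow. For explicit packing and covering LPs, Diakonikolas and Kornowski [11] recently obtained a parallel $1/\varepsilon$ rate.

Two ideas in our rule come from elsewhere. Scaling an entropy term by an adaptive edge weight is the idea behind Sherman's regularizer [9]. Controlling a load by an exponentially growing weight during one pass is familiar from online routing [12] and from [7], [10]. Our contribution is a single-edge inequality that combines them in one pass per round, using only the selfish responses.

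Itai [13] and Ding, Kyng and Zhang [14] reduced linear programming to two-commodity flow. The reduction in [14] takes nearly linear time and loses a polynomial factor in accuracy. Průša and Werner [15] proved similar hardness for the relaxations of several NP-hard problems. Our networks have no capacities for the flows to compete over, and their integral problem is easy. In undirected networks, the multicast LP is the bidirected cut relaxation of the Steiner tree problem [16], so Theorem 2 applies to that relaxation with three terminals.

## 3 Network Model

Let $G=(V,E)$ be a directed graph with $m$ edges, a sender $S$, and distinct receivers $T_1,\dots,T_k$. Edge $e$ has unit cost $w(e)\ge0$ and capacity $c(e)\in(0,\infty]$. Let $F_i$ be the set of $S\to T_i$ flows of rate $d$ that respect the capacities. We assume that each $F_i$ is nonempty.

A *multicast flow* $f$ consists of one $f_i\in F_i$ for each $i$. Its rate on $e$ is $f(e)=\max_i f_i(e)$, and $\mathrm{cost}(f)=\sum_e w(e)f(e)$. Let $\mathrm{OPT}(K)$ be the minimum cost of serving a set $K$ of receivers, and $\mathrm{OPT}$ that of serving all. For a price vector $y\ge0$, put
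$$h_i(y)=\min_{f_i\in F_i}y\cdot f_i,\qquad L=\max_i h_i(w).$$
Each $h_i$ is concave, nondecreasing and homogeneous, and $L\le\mathrm{OPT}\le kL$. We exclude the trivial case $L=0$.

A *cost allocation* consists of vectors $y_i\ge0$ with $\sum_i y_i\le w$. Pricing an optimal flow for $K$ shows that
$$\sum_{i\in K}h_i(y_i)\le \mathrm{OPT}(K).\tag{1}$$
For every multicast flow $f$,
$$\mathrm{cost}(f)-\sum_i h_i(y_i)=\sum_e\Big[w(e)f(e)-\sum_i y_i(e)f_i(e)\Big]+\sum_i\big[y_i\cdot f_i-h_i(y_i)\big].$$
All the bracketed terms are nonnegative. They are the budget deficits of the edges and the savings available by rerouting. We say that $y$ *$\varepsilon$-enforces* $f$ if their total is at most $\varepsilon\,\mathrm{cost}(f)$. For $\varepsilon=0$, this gives the stability, budget balance and fairness required in [1].

A *tariff* assigns to each edge a continuous, nonnegative, nondecreasing function from load to unit price. Given $f_i\in F_i$, let $y_i(e)$ be the price at load $f_i(e)$. We call $f_i$ an *$\eta$-response* if
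$$y_i\cdot f_i\le h_i(y_i)+\eta,$$
and a *response* if $\eta=0$. Responses exist, since they are the minimizers over $F_i$ of the sum of the integrals of the price functions [17].

Without capacities, a response is exactly a Nash flow of infinitesimal agents. With capacities, it is a flow whose bill cannot be lowered by any feasible rerouting at the current prices. By LP duality, this is a Nash flow under additional taxes on saturated edges, as in [1].

## 4 Local Tariffs

### 4.1 The Tariff Rule

Each receiver's demand is divided into $R$ slices. A slice has rate $d/R$ and may use capacities $c/R$. We multiply its loads by $R$, so that the slice of receiver $i$ in round $t$ is a flow $f_i^t\in F_i$. If its unit prices are $y_i^t$, it pays $y_i^t\cdot f_i^t/R$. Within a round the $k$ slices move one at a time, in any order. The final multicast flow, which is coded as a whole, is
$$\bar f_i=\frac1R\sum_{t=1}^R f_i^t .$$

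The edges know $k$, $m$, $R$ and $L$. Put
$$C=5+\log_2(kmR),\qquad \theta=C^{-2}.$$
Edges of cost zero charge nothing. Fix an edge of cost $w>0$, drop it from the notation, and let $\beta=L/(mRw)$. The edge stores a number $\mu$, initially $\beta$, and a vector $X\in\mathbb R^k$, initially $0$. Write $H$ for entropy in nats. In every round the edge performs three steps.

1. It sets
$$\pi_i=\frac{\exp(X_i/\mu)}{\sum_j\exp(X_j/\mu)},\qquad \lambda=\theta\mu\,(1+H(\pi)),\qquad u=\beta .$$
2. When the slice of receiver $i$ is due, it sets $u_i=u$ and posts the price function
$$x\;\longmapsto\; w\cdot\min\Big\{1,\ \pi_i\exp\frac{x-\lambda-u_i}{\mu}\Big\}.\tag{2}$$
Let $w\sigma_i$ be the price at which the slice settles, so that $0<\sigma_i\le1$. The edge replaces $u$ by $(1+\sigma_i)u$.
3. After all $k$ slices have moved, it computes $s=\sum_i\sigma_i$ and $g_i=\lambda+\mu\ln(\sigma_i/\pi_i)$. Its new state is
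$$X'=X+g,\qquad \mu'=\max\{\beta,\ \mu\exp(\theta(s-1))\}.$$

### 4.2 Interpretations

The edge expects to supply rate $\lambda$ and proposes the cost shares $\pi$. The vector $X$ records past use, so the shares fall mainly on the heaviest users. If the accepted shares add up to more than one, the edge expands. If they add up to less, it contracts. The allowance $u$ lets the edge react within a round when many receivers want it at once.

The supply $\lambda$ is proportional to $1+H(\pi)$ because this is the derivative in $\mu$ of the potential
$$\Phi(\mu,X)=\mu+\mu\ln\sum_i\exp(X_i/\mu).$$
With this choice, the excess payment $\lambda(s-1)$ finances the change in $\mu$ to first order. This cancellation is what gives the $1/R$ rate.

### 4.3 Accounting at a Single Edge

**Lemma 1.** *If $0<s\le C$, then $\sum_i\sigma_ig_i\ge\Phi(\mu',X')-\Phi(\mu,X)-C\beta$.*

**Proof.** We begin with two facts about entropy. Every positive vector $a\in\mathbb R^k$ with $\sum_i a_i\le1$ satisfies
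$$\sum_i a_i\ln^2a_i\le(1+\ln(k+1))^2\le C^2.\tag{3}$$
To see this, place any missing mass on one more point and apply Jensen's inequality to $(1+\ln x)^2$, which is concave for $x\ge1$, at the values $x=1/a_i$.

Next, let $\hat\pi=\sigma/s$ and $D=\sum_i\hat\pi_i\ln(\hat\pi_i/\pi_i)$. The function $v\mapsto\sum_i v_i^2(1-\ln v_i^2)$ has partial derivatives $-2v_i\ln v_i^2$. By (3), its gradient has Euclidean norm at most $2C$ on the segment from $\sqrt\pi$ to $\sqrt{\hat\pi}$. The standard inequality $\|\sqrt{\hat\pi}-\sqrt\pi\|_2^2\le D$ then gives
$$|H(\hat\pi)-H(\pi)|\le2C\sqrt D.\tag{4}$$

We now change $X$ with $\mu$ fixed. From the definition of $g$,
$$\Phi(\mu,X')-\Phi(\mu,X)=\lambda+\mu\ln s,\qquad \sum_i\sigma_ig_i=\lambda s+\mu s(\ln s+D).\tag{5}$$
Moreover, the distribution proportional to $\exp(X_i'/\mu)$ is $\hat\pi$.

We next change $\mu$. For $\nu>0$, let $q$ be the distribution proportional to $\exp(X_i'/\nu)$. Differentiation and (3) give
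$$\partial_\nu\Phi(\nu,X')=1+H(q)\le C,\qquad \partial^2_\nu\Phi(\nu,X')=\frac{\mathrm{Var}_q(\ln q)}{\nu}\le\frac{C^2}{\nu}.$$
Put $\delta=\theta(s-1)$ and $\hat\mu=\mu\exp\delta$. Since $|\delta|\le1/5$, we have $\hat\mu-\mu\le\mu(\delta+\delta^2)$ and $(\hat\mu-\mu)^2/(2\min\{\mu,\hat\mu\})\le\mu\delta^2$. Taylor's theorem yields
$$\Phi(\hat\mu,X')-\Phi(\mu,X')\le\mu\big[\delta(1+H(\hat\pi))+2C^2\delta^2\big].\tag{6}$$
Raising $\hat\mu$ to $\mu'$ adds at most $C\beta$.

By the choice of $\lambda$, we have $\lambda(s-1)=\mu\delta(1+H(\pi))$. In view of (5) and (6), it remains to show that
$$W:=\delta\,(H(\pi)-H(\hat\pi))-2C^2\delta^2+(s-1)\ln s+sD\ \ge\ 0.$$
Suppose that $s\ge1/2$. By (4), the first and last terms add up to at least $sD-2C|\delta|\sqrt D\ge-2C^2\delta^2$. Also $(s-1)\ln s\ge(s-1)^2/\max\{1,s\}\ge(s-1)^2/C$. Hence
$$W\ge(s-1)^2\,(1/C-4/C^2)\ge0.$$
Suppose instead that $s<1/2$. Then $|\delta|\le C^{-2}$ and $|H(\pi)-H(\hat\pi)|\le C$. Since $C\ge5$,
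$$W\ge-1/C-2/C^2+\tfrac12\ln2>0.\qquad\square$$

The allowance guarantees the hypothesis of Lemma 1.

**Lemma 2.** *If every slice in a round is an $\eta$-response with $\eta\le L$, then at every edge of positive cost, $\sigma_if_i\le2mR\beta$ for all $i$, and $s\le C$.*

**Proof.** No price exceeds the edge cost, so $y_i\cdot f_i\le h_i(w)+\eta\le2L$. On the fixed edge this gives $\sigma_if_i\le2L/w=2mR\beta$.

To bound $s$, we cover the receivers by three groups.

- Those with $\sigma_i\le\pi_i$ contribute at most $1$.
- Those with $\sigma_i>\pi_i$ and $u_i\ge2kmR\beta$ have $f_i>u_i$ by (2). Hence each has $\sigma_i\le1/k$, and they contribute at most $1$.
- Those with $u_i<2kmR\beta$ form an initial segment of the round, after which $u\le4kmR\beta$. Since $1+\sigma\ge2^\sigma$ on $[0,1]$, they contribute at most $\log_2(4kmR)$.

The total is less than $C$. $\square$

### 4.4 Enforcement by Local Tariffs

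**Theorem 1.** *Let $\varepsilon=3C^3/R$. Suppose that every slice chooses a response to the posted tariff. Then, for every order of moves within the rounds:*

1. *Every edge $e$ collects at least $w(e)\bar f(e)-\varepsilon L/m$, and never charges a unit price above $w(e)$.*
2. *Every set $K$ of receivers pays at most $(1+\varepsilon)\mathrm{OPT}(K)$.*
3. *$\mathrm{cost}(\bar f)\le(1+\varepsilon)\mathrm{OPT}$.*
4. *The vectors $\hat y_i=\sum_t y_i^t/(R+2C^3)$ form a cost allocation that $\varepsilon$-enforces $\bar f$.*

*Claims 1, 3 and 4 also hold for $\eta$-responses with $\eta\le L/(kR)$.*

**Proof.** Fix an edge of positive cost and a round, and let $o_i=f_i-u_i-g_i$. By (2), $o_i\ge0$, and $o_i>0$ only if $\sigma_i=1$. Let $u^+$ be the allowance at the end of the round. Step 2 gives $\sum_i\sigma_iu_i=u^+-\beta$. With $U=u^++\sum_i o_i$, it follows that
$$\sum_i\sigma_if_i=\sum_i\sigma_ig_i+U-\beta,\qquad f_j\le g_j+U\quad\text{for all }j .$$

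Sum both relations over the rounds, and apply Lemma 1, as Lemma 2 permits. The initial potential is at most $C\beta$. The final potential is at least $\mu_{\rm end}+\max_j\sum_t g_j^t$. Therefore
$$\max_j\sum_t f_j^t+\mu_{\rm end}\ \le\ \sum_t\sum_i\sigma_i^tf_i^t+3CR\beta.\tag{7}$$
Multiplying by $w/R$ shows that the deficit of the edge is at most $3CL/(mR)$. Together with (2), this proves claim 1.

By (7) and Lemma 2,
$$\mu_{\rm end}\le(2kmR^2+3CR)\beta\le4^C\beta.$$
Step 3 gives $\mu_{\rm end}\ge\beta\exp\big(\theta\sum_t(s^t-1)\big)$. Hence $\sum_t s^t\le R+2C^3$, which says that $\hat y$ is a cost allocation.

Let $\Pi_i$ be the total payment of receiver $i$. By the response condition and the concavity of $h_i$,
$$\Pi_i\le\frac1R\sum_t h_i(y_i^t)+\eta\le\Big(1+\frac{2C^3}{R}\Big)h_i(\hat y_i)+\eta.\tag{8}$$
For $\eta=0$, claim 2 follows from (1) and (8).

Finally, add the deficits of all edges to the payments. Since $k\eta\le L/R$,
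$$\mathrm{cost}(\bar f)\le\sum_i\Pi_i+\frac{3CL}{R}\le\Big(1+\frac{2C^3}{R}\Big)\sum_i h_i(\hat y_i)+\frac{4CL}{R}.$$
Both $\sum_i h_i(\hat y_i)$ and $L$ are at most $\mathrm{OPT}$, and $4C\le C^3$. Thus
$$\mathrm{cost}(\bar f)-\sum_i h_i(\hat y_i)\le\varepsilon\,\mathrm{OPT},$$
which proves claims 3 and 4. $\square$

**Corollary 1.** *Any accuracy $\varepsilon\in(0,1/2]$ is reached with $R=O(\varepsilon^{-1}\log^3(km/\varepsilon))$ rounds.*

### 4.5 Discussions

The allocation $\hat y$ involves no taxes. The taxed form in [1] can be recovered from it. Min-cost flow duality gives vectors $\tau_i\ge0$, zero on uncapacitated edges, with
$$h_i(\hat y_i)=d\cdot\mathrm{dist}_{\hat y_i+\tau_i}(S,T_i)-c\cdot\tau_i.$$
The shares $\hat y_i+\tau_i$ and the taxes $\sum_i\tau_i$ are then feasible for the capacitated dual LP of [1], with value at least $(1-\varepsilon)\mathrm{OPT}$.

Theorem 1 assumes that each slice considers only its own bill. This suits the model of [1], in which each packet is an agent. It does not cover a receiver that coordinates all its slices in order to manipulate later tariffs.

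## 5 Networks with Two Receivers

We now ask whether the flow structure permits a much better dependence on $\varepsilon$, or a fast exact algorithm.

### 5.1 LP Formulations

Call a matrix $A$ *normalized* if it has no zero row or column, its entries are integer multiples of $2^{-B}$ for some $B\ge1$, and each column has $\ell_1$ norm at most one. Let $N$ be its number of nonzero entries, and let $\Delta$ be the probability simplex. We consider the problem
$$\text{find }x\in\Delta\text{ with }Ax=0.\tag{9}$$

This is a standard form for linear programming. An integer system $A_0x=b$, $x\ge0$, $\sum_jx_j\le U$ becomes
$$A_0x-bx_0=0,\qquad \sum_jx_j+x'-Ux_0=0,$$
and is normalized by dividing by a power of two. Every nonzero nonnegative solution has $x_0>0$. If the data are polynomially bounded, then $B=O(\log N)$ and inverse-polynomial accuracy carries over. An objective is handled by binary search.

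We first remove the coefficients from (9).

**Lemma 3.** *In time $O(NB)$ one can construct a system in variables $\xi_v\ge0$, in which each equation equates two sums of variables and each variable occurs at most three times. A subvector $\tilde x$ of $\xi$ is indexed by the columns of $A$. The map $\xi\mapsto\tilde x$ is a linear bijection from the solutions onto $\{x\ge0:Ax=0\}$. If $\xi\ge0$ has total absolute residual $\rho$, then*
$$\|A\tilde x\|_1\le\rho,\qquad \sum_v\xi_v\le(B+1)(\|\tilde x\|_1+\rho).$$

**Proof.** For column $j$, expand each $|A_{hj}|$, and also $1-\sum_h|A_{hj}|$, in binary. The resulting powers $2^{-\ell}$ add up to one. They can therefore be placed at the leaves of a full binary tree, with $2^{-\ell}$ at depth $\ell\le B$.

Give each tree node a variable, and let $\tilde x_j$ be the variable of the root. For each node $v$ with children $v',v''$, impose
$$\xi_v=\xi_{v'}+\xi_{v''},\qquad \xi_{v'}=\xi_{v''}.$$
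For each row of $A$, equate the sum over the leaves of its positive entries with the sum over the leaves of its negative entries. The tree equations force the value $2^{-\ell}\tilde x_j$ at depth $\ell$, and the row equations then read $A\tilde x=0$.

For general $\xi\ge0$, the quantity $|\xi_{v'}-\xi_v/2|+|\xi_{v''}-\xi_v/2|$ is at most the sum of the two absolute residuals at $v$. Each such deviation passes to the leaves below it with weights that add up to one. The leaves thus differ from their values $2^{-\ell}\tilde x_j$ by at most the total residual of the tree equations, which gives the first inequality. The variables at any one depth add up to at most $\|\tilde x\|_1+\rho$, which gives the second. $\square$

### 5.2 The Network

We build a network from this system and assign each node a position $p\in\mathbb Z^2$. Distinct nodes may share a position.

| Introduced for | Nodes | Positions |
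|---|---|---|
| the whole system | $S,\ Z,\ T_1,\ T_2$ | $(0,0),\ (13,13),\ (27,0),\ (0,27)$ |
| each variable | $a_j$, $0\le j\le3$ | $(1+3j,\ 10-3j)$ |
| each variable | $b_j$, $1\le j\le3$ | $(3j,\ 12-3j)$ |
| each equation | $P,\ Q,\ M$ | $(10,13),\ (13,10),\ (12,12)$ |

Node $b_j$ has one outgoing edge, which represents the $j$th occurrence of its variable. This edge enters the node $P$ of the relevant equation if the occurrence is on the left side, and the node $Q$ if it is on the right side. If there is no $j$th occurrence, it enters $Z$.

The edges are of three types.

| Type | Edges | $p(\text{head})-p(\text{tail})$ |
|---|---|---|
| 0 | $Sa_j$; the edge leaving $b_j$; $MZ$ | $(\alpha,\ \alpha')$ |
| 1 | $a_{j-1}b_j$; $a_3T_1$; $PM$; $QT_1$; $ZT_1$ | $(\alpha+\alpha',\ -\alpha')$ |
| 2 | $a_jb_j$; $a_0T_2$; $QM$; $PT_2$; $ZT_2$ | $(-\alpha',\ \alpha+\alpha')$ |

Substituting the positions shows that on every edge $\alpha$ and $\alpha'$ are positive integers with $\alpha+\alpha'\le17$. The edge is given cost $w=\alpha+\alpha'$ and is realized as a path of $w$ unit-cost edges. There are no capacity limits, and $d=1$. In the undirected version, each unit-cost edge may also be used in the opposite direction at the same cost.

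### 5.3 Multicast Encodes Linear Programming

**Theorem 2.** *For every normalized $A$, the above two-receiver network has $O(NB)$ unit-cost edges. In both its directed and its undirected version:*

1. *$\mathrm{OPT}\ge54$, with equality if and only if (9) is solvable. In that case the optimal multicast flows are in bijection with the solutions of (9).*
2. *From a multicast flow of cost at most $54+\eta$, where $\eta\le1/(200(B+1))$, one obtains in linear time an $x\in\Delta$ with $\|Ax\|_1\le96(B+1)\eta$.*

**Proof.** Take a multicast flow of cost at most $54+\eta$. Let $\varphi=(\varphi_1,\varphi_2)$ be the net flows of the two receivers along an edge. They are constant along the path that realizes it. Put
$$z=\max\{|\varphi_1|,\ |\varphi_2|,\ |\varphi_1-\varphi_2|\}.$$
The multicast rates in the two directions add up to at least $z$, so the edge costs at least $wz$.

Define the *slack* of the edge as $wz-(p(\text{head})-p(\text{tail}))\cdot\varphi$. For types 0, 1 and 2, respectively, it equals
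$$\begin{aligned}&\alpha(z-\varphi_1)+\alpha'(z-\varphi_2),\\ &\alpha(z-\varphi_1)+\alpha'(z-\varphi_1+\varphi_2),\\ &\alpha(z-\varphi_2)+\alpha'(z-\varphi_2+\varphi_1).\end{aligned}$$
Every parenthesis is nonnegative. By flow conservation, the inner products add up to $p_1(T_1)+p_2(T_2)=54$. Hence the cost is at least $54$, and the total slack is at most $\eta$.

Replace $\varphi$ by $(z,z)$, $(z,0)$ or $(0,z)$ on edges of type 0, 1 or 2, respectively. We call these the *clean* values. By the formulas above, each coordinate changes by at most the slack of its edge. The clean values therefore violate flow conservation by at most $4\eta$, summed over all nonterminal nodes and both receivers.

Consider a variable $v$. Let $\xi_v=z(Sa_0)$, and let $\kappa_v$ be the total violation at its seven nodes. Each conservation equation at these nodes compares the $z$ values of exactly two edges. These comparisons form a chain through $Sa_0$, $a_0b_1$, the edge leaving $b_1$, $a_1b_1$, $Sa_1$, and so on up to $Sa_3$. Hence the four edges $Sa_j$ and the three edges leaving the nodes $b_j$ all have $z$ values within $\kappa_v$ of $\xi_v$.

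Consider an equation. Conservation for receiver 1 at $P$ and $M$ compares $z(MZ)$ with the total $z$ entering $P$. Conservation for receiver 2 at $Q$ and $M$ compares $z(MZ)$ with the total $z$ entering $Q$. The residual of $\xi$ in this equation is thus at most the violation at $P,Q,M$, plus $\kappa_v$ for each variable $v$ that occurs in it. Since no variable occurs more than three times,
$$\rho\le12\eta .$$
One unit of flow leaves $S$, so
$$1\le\sum_v(4\xi_v+3\kappa_v)\le4\sum_v\xi_v+12\eta .$$
Under the assumption on $\eta$, Lemma 3 gives
$$\|\tilde x\|_1\ge\frac{1-12\eta}{4(B+1)}-12\eta\ge\frac1{8(B+1)},\qquad \|A\tilde x\|_1\le12\eta .$$
Taking $x=\tilde x/\|\tilde x\|_1$ proves claim 2.

A flow of cost exactly $54$ is clean and uses no edge backwards. It is determined by $\xi$, which solves the system exactly and has $\sum_v\xi_v=1/4$.

Conversely, a solution of (9) determines exactly one such $\xi$, by Lemma 3 and scaling. Set $z=\xi_v$ on all edges incident to the nodes of variable $v$. For each equation, set $z$ equal to the common value of its two sides on $PM$, $QM$, $MZ$, $PT_2$ and $QT_1$. On $ZT_1$ and $ZT_2$, use the total $z$ entering $Z$. The clean values form unit flows to $T_1$ and $T_2$ with zero slack, so the cost is $54$. This proves claim 1. $\square$

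**Corollary 2.** *Suppose that a $(1+\varepsilon)$-approximate multicast can be found in time $\mathcal T(m,\varepsilon)$ in uncapacitated unit-cost networks with two receivers and at most $m$ edges. Then for every solvable instance of (9) and every $\varepsilon\le1$, an $x\in\Delta$ with $\|Ax\|_1\le\varepsilon$ can be found in time $\mathcal T(O(NB),\Theta(\varepsilon/B))+O(NB)$.*

**Proof.** Apply Theorem 2 with relative accuracy $\varepsilon/(10800(B+1))$. $\square$

**Corollary 3.** *There are uncapacitated unit-cost networks with two receivers and $m$ edges whose unique optimal multicast has two positive edge rates in the ratio $2^{\Omega(m)}$.*

**Proof.** Apply Theorem 2 to the equations $(x_j-2x_{j+1})/4=0$ for $1\le j<n$. Here $B=2$ and $m=O(n)$. $\square$

### 5.4 Discussions

Among algorithms for (9) that are nearly linear in $N$, the best bound we know is $\tilde O(N/\varepsilon)$ [9]. An $m^{1+o(1)}/\varepsilon^{1-\delta}$ algorithm for two-receiver multicast would improve its dependence on $\varepsilon$ whenever $B=N^{o(1)}$. An exact algorithm as fast as min-cost flow would solve all polynomially bounded LPs to high accuracy in almost-linear time.

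Computing only the shadow prices does not avoid this difficulty. They determine $\mathrm{OPT}$ through two shortest path computations, and so they decide whether (9) is solvable. These worst-case statements are compatible with the good practical performance of subgradient methods reported in [1].

## 6 Generalization of Results

### 6.1 Other Sharing Games

The proof of Theorem 1 never uses flow conservation. It needs only that loads are nonnegative and that an average of feasible choices is feasible. The same proof therefore gives the following.

**Theorem 3.** *Theorem 1 holds for arbitrary nonempty closed convex sets $F_i\subseteq\mathbb R_{\ge0}^E$ with $L>0$, where $h_i$ is defined as an infimum, provided that the required responses exist. They always exist if the sets are compact.*

This covers the undirected rooted connectivity game of [1]. There, $F_i$ consists of the capacity vectors bounded by $\min\{c,d\}$ that support an undirected flow of rate $d$ between $S$ and $T_i$.

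### 6.2 Commodity Flows

Exchanging the roles of flows and prices gives the bound asked for in [10], for the maximum-flow variant and with exact subproblem solutions.

**Corollary 4.** *For $\varepsilon\in(0,1/2]$, a $(1-\varepsilon)$-approximate maximum $k$-commodity flow in a directed graph can be found with $O(k\varepsilon^{-1}\log^3(km/\varepsilon))$ exact single-commodity flow computations with separable convex costs.*

**Proof.** Let $w$ now denote the edge capacities. Let $F_i$ be the set of nonnegative length functions under which every path of commodity $i$ has length at least one. Then $h_i(y)$ is the maximum flow value of commodity $i$ under capacities $y$. By LP duality, $\mathrm{OPT}$ is the maximum multicommodity flow value.

Theorem 3 gives $\sum_i\hat y_i\le w$ and $\sum_ih_i(\hat y_i)\ge(1-\varepsilon)\mathrm{OPT}$. It then suffices to route a maximum flow for each commodity within $\hat y_i$.

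To produce a response, maximize over flows $0\le\varphi\le w$ of commodity $i$ the flow value minus a separable convex cost. On each edge, take the marginal cost at flow $x$ to be
$$\max\{0,\ \lambda+u_i+\mu\ln(x/(w\pi_i))\}.$$
Let $f_i(e)$ be this marginal cost at the optimum, plus the multiplier of the capacity constraint. The optimality conditions say that $f_i\in F_i$ and that $f_i\cdot\varphi$ equals the value of $\varphi$.

The price (2) at load $f_i(e)$ is the larger of $\varphi(e)$ and the price at load zero. It equals $\varphi(e)$ whenever $f_i(e)>0$. Thus $y_i\ge\varphi$ and $y_i\cdot f_i=\varphi\cdot f_i\le h_i(y_i)$, so $f_i$ is a response. The edges need only the prices for their updates, and $\varphi$ determines these. $\square$

## 7 Algorithm Design

We return to multicast. In this section, $d$, the costs and the finite capacities are integers bounded by $\mathrm{poly}(m)$, and $1/\mathrm{poly}(m)\le\varepsilon\le1/2$. We count arithmetic operations, $\exp$ and $\ln$ as unit steps. Note that $k\le m$. Removing cycles shows that all capacities may be truncated at $d$.

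We use the following result of van den Brand et al. [6]: *an exact integral min-cost flow in a directed graph with $m$ edges and polynomially bounded integer demands, costs and capacities can be computed deterministically in $m^{1+o(1)}$ time.*

### 7.1 Computing Responses

We use piecewise-linear refinement, in the tradition of [18].

**Lemma 4.** *For $\eta\ge1/\mathrm{poly}(m)$, an $\eta$-response to the tariff (2) can be found with $O(\log m)$ min-cost flow computations, each on $O(m\log m)$ edges with polynomially bounded integer data.*

**Proof.** Let $\Psi_e$ be the integral from zero of the price function of $e$. Let $\Psi=\sum_e\Psi_e$, with minimum $\Psi^*$ on $F_i$. Since $\mu\ge\beta$, the price functions have a common Lipschitz constant $\Lambda\le\mathrm{poly}(m)$. Fix a grid step $\gamma$ such that $1/\gamma$ is a sufficiently large, polynomially bounded integer.

Given a flow $f\in F_i$ on the grid, let $\tilde\Psi_e$ interpolate $\Psi_e$ linearly at $0$, $c(e)$, $f(e)$, and the points $f(e)\pm2^j\gamma$, $j\ge0$, that lie in $[0,c(e)]$. Then $\tilde\Psi_e$ is convex and $\tilde\Psi_e\ge\Psi_e$. We claim that for $x\in[0,c(e)]$,
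$$\tilde\Psi_e\Big(\frac{f(e)+x}2\Big)\le\frac{\Psi_e(f(e))+\Psi_e(x)}2+\gamma w(e).\tag{10}$$
If $|x-f(e)|<\gamma$, this holds because all slopes lie in $[0,w(e)]$. Otherwise some breakpoint lies between the midpoint and $x$. At that breakpoint and at $f(e)$, the function $\tilde\Psi_e$ is at most the chord of $\Psi_e$ from $f(e)$ to $x$. By convexity, the same holds at the midpoint.

Represent the linear pieces by parallel edges, round their slopes to multiples of $\gamma$, and compute a min-cost flow $f'$ on the grid. Applying (10) to a minimizer of $\Psi$ gives
$$\Psi(f')-\Psi^*\le\tfrac12\big(\Psi(f)-\Psi^*\big)+\gamma\Big(2md+\sum_ew(e)\Big).$$
Start from an integral flow. After $O(\log m)$ repetitions, the gap is at most $\zeta=3\gamma(2md+\sum_ew(e))$, which we may take to be less than one.

Let $y$ be the price vector at the final flow $f$. For $g\in F_i$ and $\tau\in(0,1]$,
$$\Psi^*\le\Psi(f+\tau(g-f))\le\Psi(f)-\tau\,y\cdot(f-g)+\tau^2\Lambda md^2/2 .$$
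Taking $\tau=\sqrt\zeta$ gives $y\cdot(f-g)\le\sqrt\zeta\,(1+\Lambda md^2/2)$. This is at most $\eta$ for a suitable $\gamma$. $\square$

### 7.2 Running Time

**Theorem 4.** *Under the assumptions of this section, a multicast flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ and a cost allocation that $\varepsilon$-enforces it can be computed deterministically in $km^{1+o(1)}/\varepsilon$ steps.*

**Proof.** Compute $L$ with $k$ min-cost flows. Run the tariff rule for the number of rounds in Corollary 1, using Lemma 4 with $\eta=L/(kR)$. Each round takes $O(km)$ steps at the edges and $O(k\log m)$ min-cost flow computations. The claim follows from Theorem 1 and [6]. $\square$

### 7.3 Dependence on the Number of Receivers

The factor $k$ is needed even if only the optimal cost is requested. The orthogonal vectors conjecture states that, for every $\delta>0$, no $n^{2-\delta}\mathrm{poly}(D)$ time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each set. It follows from the strong exponential time hypothesis [19]. The construction below adapts known lower bounds for max-flow with many sinks [20].

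**Theorem 5.** *Under the orthogonal vectors conjecture, there is no $\delta>0$ for which $\mathrm{OPT}$ can be approximated within a factor 2 in $O((km)^{1-\delta})$ time in all capacitated networks with polynomially bounded data.*

**Proof.** Create a node for each vector and each coordinate. The vectors $b$ of the second set are the receivers, and $d=n$. Join $S$ to each vector $a$ of the first set with capacity $1$. With capacity $n$, join $a$ to coordinate $j$ if $a_j=1$, and join $j$ to $b$ if $b_j=1$. These edges have cost $1$. Finally, join $S$ to each receiver with capacity $n$ and cost $5nm$, where $m=O(nD)$ is the total number of edges.

The maximum flow to $b$ over the unit-cost edges equals the number of vectors $a$ that are not orthogonal to $b$. If there is no orthogonal pair, then $\mathrm{OPT}\le nm$. Otherwise some expensive edge carries at least one unit, and $\mathrm{OPT}\ge5nm$. A factor 2 approximation distinguishes the two cases, and $km=O(n^2D)$. $\square$

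## 8 Conclusion

Near-minimum-cost multicast can be enforced without first solving the multicast LP. With local tariffs and price-taking slices, $\tilde O(1/\varepsilon)$ rounds give a near-optimal flow, nearly balanced budgets and near-optimal shadow prices. For polynomially bounded data and fixed accuracy, the process can be simulated in time almost linear in $km$. The exact problem, on the other hand, encodes general linear programming with only two receivers. It remains open whether a comparable number of rounds suffices when all receivers move simultaneously.
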